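\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\e{\varepsilon}
\def\qed{\hfill$\square$\medskip}

\title{Hard Edge Universality for Spectrahedra\\ of Codimension $o(n^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A spectrahedron is the set of positive semidefinite $n\times n$ matrices, real symmetric or complex Hermitian, that solve a system of linear equations. We choose a matrix uniformly in a bounded spectrahedron containing a positive definite matrix, and we measure its eigenvalues relative to the analytic center. For every system of $o(n^2)$ equations, we prove that the eigenvalue distribution converges to the Marchenko--Pastur law, and that the smallest eigenvalues, multiplied by the dimension of the spectrahedron, converge to the Bessel process. No invariance, independence or genericity is assumed, and the bound $o(n^2)$ is optimal for the Bessel limit. The same Bessel limit holds for a uniformly random centered spectrahedron as soon as its dimension is much larger than $n$.\\
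{\bf Math Subject classification:} 60B20, 15B52, 52A23, 90C22.
\end{abstract}

\section{Introduction}

The local statistics of a large random matrix are expected to depend on little more than its symmetry. Let $H_n$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of size $n$. The best understood models on $H_n$ are the invariant ensembles, with density proportional to $\exp(-\frac{\beta n}{2}\tr Q(X))$. When a barrier pushes on the spectrum of such a matrix, the limiting density of eigenvalues diverges at the barrier like an inverse square root. This density was computed by Dean and Majumdar \cite{DM} in the Gaussian case, and by Bouali \cite{Bo} for convex polynomials $Q$ with one or two barriers.

The simplest instance is $Q(x)=x$ with the constraint $X\geq0$. This is a Wishart ensemble, whose limit is the Marchenko--Pastur law
$$\mu_{\rm MP}(dx)=\frac1{2\pi}\sqrt{\frac{4-x}{x}}\;{\bf 1}_{(0,4)}(x)\,dx.$$
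On the scale $n^{-2}$ its smallest eigenvalues converge to the Bessel process $\xi_1<\xi_2<\cdots$, see \cite{Fo,RR} and the survey \cite{FRS}. The Bessel limit has been extended to other invariant ensembles \cite{KV,DGKV,RW}, where the joint law of the eigenvalues is explicit. It has also been extended to covariance matrices built from independent entries \cite{TV}; see \cite{Ha} for recent work with a general population covariance.

In many applications a positive matrix must also satisfy linear equations. A correlation matrix has a unit diagonal, a precision matrix has prescribed zeros, and a quantum state has prescribed marginals. The set of solutions is a spectrahedron, the feasible set of a semidefinite program. Its uniform measure is singular in $H_n$, and in general it has neither invariance nor independent entries. We ask how many equations can be imposed before the behavior at the barrier changes.

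For the single equation $\tr X=n$, which preserves invariance, the local statistics were found in \cite{LZ}. Global laws are known for correlation matrices \cite{Ji} and quantum channels \cite{NPPZ}, which are explicit normalizations of Wishart matrices. Volumes of random spectrahedra are studied in \cite{BKL}. We know of no earlier result on local statistics for a general system of equations.

Our answer is the following. Let $S\subset H_n$ be a bounded spectrahedron of dimension $d$ containing a positive definite matrix. Normalize it by a congruence so that the determinant is maximal at the identity, and let $X$ be uniform in $S$. If $S$ is defined by $o(n^2)$ equations, {\it whatever they are}, then the eigenvalue distribution of $X$ tends to $\mu_{\rm MP}$, and for each fixed $l$
$$d\,\big(\lambda_1(X),\dots,\lambda_l(X)\big)\longrightarrow(\xi_1,\dots,\xi_l)\quad\hbox{in law}.$$
This convergence can fail with $\e n^2$ equations, for any $\e>0$. For uniformly random equations it holds as long as $d/n\to\infty$. We do not treat quaternionic matrices.

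The proof of the deterministic result has three parts. First, volume inequalities compare $S$ with the Wishart ensemble. They lose a factor $e^{o(n^2)}$, but the Brunn--Minkowski inequality turns this loss into a factor $e^{o(1)}$ on the scale $n^{-2}$. It follows that the lowest eigenvectors hardly feel the equations. Second, after a change of basis which spreads the equations evenly, two integrations by parts control the effect of all the other eigenvalues. Third, we deduce that a random Schur complement of $X$ has no memory, like an exponential variable, and this identifies the limit.

Reading small eigenvalues from a random compression of the inverse is an idea of Tao and Vu \cite{TV}. The relation between corners of inverse Wishart matrices and the Bessel process appears in \cite{As}, following \cite{BO}. The change of basis is a variant of the scaling arguments of Barthe \cite{Ba} and Forster \cite{Fs}.

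Section 2 recalls the classical facts that we use and proves two tools (theorems \ref{tA} and \ref{tB}). Section 3 contains the main results (theorems \ref{t1} and \ref{t2}) and their proofs. Section 4 gives examples, and two lemmas are left to the appendix.

\section{Preliminary}

Let $\mathbb F=\mathbb R$ or $\mathbb C$ according as $\beta=1$ or $2$. On $H_n$ we use the scalar product $\langle A,B\rangle=\tr AB$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The eigenvalues of $A$ are $\lambda_1(A)\leq\dots\leq\lambda_n(A)$, and $\mu_A$ is their empirical measure. Measures are compared in the bounded Lipschitz distance. We write $H_n^0$ for the traceless matrices and $N=\dim H_n^0\sim\beta n^2/2$. The index $n$ is often omitted.

Let $S$ be a bounded spectrahedron containing a positive definite matrix. The determinant has a unique maximum point $\Sigma$ on $S$, called the {\it analytic center}. By the first order condition at $\Sigma$, the map $X\mapsto\Sigma^{-1/2}X\Sigma^{-1/2}$ sends $S$ onto a {\it centered} spectrahedron
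$$S_E=\{X\in I+E:\ X\geq0\},\qquad E\ \hbox{a linear subspace of }H_n^0.$$
It also preserves uniform measures. We put $d=\dim E$, we denote by $F$ the orthogonal complement of $E$ in $H_n^0$, and we put $m=\dim F=N-d$.

Let $X$ be uniform in $S_E$, and let $\gamma$ be an independent Gamma variable of parameter $d+1$. By polar coordinates, $Y_0=\gamma X$ has a density proportional to
\begin{equation}\label{cone}
e^{-\frac1n\tr Y_0}\,{\bf 1}_{Y_0>0}\qquad\hbox{on }L=E\oplus\mathbb RI.
\end{equation}
Translation by $tI$ shows that $\lambda_1(Y_0)$ is exponential with mean $1$. If $d\to\infty$ then $\gamma/d\to1$, so we may study $Y_0$ in place of $dX$.

Let $Z_n$ be the Wishart matrix with density proportional to $e^{-\tr Z}{\bf 1}_{Z>0}$ on $H_n$. Then $nZ_n/\tr Z_n$ is uniform in $K=S_{H_n^0}$.

\begin{proposition}\label{pW}\
\begin{description}
\item[(1)] There are random variables $0<\xi_1<\xi_2<\cdots$ such that, for each $l$, the vector $n(\lambda_1(Z_n),\dots,\lambda_l(Z_n))$ converges in law to $(\xi_1,\dots,\xi_l)$.
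\item[(2)] Let $X$ be uniform in $K$. Then $\|X\|\to4$ in probability. For each $\e>0$ there is $c>0$ such that $\Prob(\dist(\mu_X,\mu_{\rm MP})\geq\e)\leq e^{-cn^2}$ for large $n$.
\end{description}
\end{proposition}
For (1) see \cite{RR}, with parameter $a=2/\beta-1$. We call $(\xi_i)$ the {\it Bessel process}. For $\beta=2$, the points $4\xi_i$ are determinantal with the Bessel kernel of order $0$. Part (2) follows from the corresponding facts for Wishart matrices \cite{BS,HP} and Cram\'er's bound for the Gamma variable $\tr Z_n$.

\begin{proposition}\label{pV}
Let $D$ be a convex body with centroid $b$ in an orthogonal sum $E\oplus F$ of dimension $N$, with $\dim F=m$. Let $\Pi_F$ be the projection on $F$. Then, for every point $x$,
\begin{align}
\vol D&\leq\vol\big(D\cap(b+E)\big)\,\vol(\Pi_FD),\label{sp}\\
\vol\big(D\cap(x+E)\big)\,\vol(\Pi_FD)&\leq\binom Nm\vol D.\label{rs}
\end{align}
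\end{proposition}
These inequalities are due to Spingarn \cite{Sp} and to Rogers and Shephard \cite{RS}. We apply them in $I+H_n^0$. The body $K_0=\{X\in K:\|X\|\leq5\}$ has centroid $I$ by invariance, and $\vol K_0/\vol K\to1$.

A standard Gaussian vector $g\in\mathbb F^n$ has independent real or circular complex Gaussian entries with $\E|g_i|^2=1$. The centered matrix $\Delta=gg^*-I$ satisfies
\begin{equation}\label{var}
\E\langle\Delta,U\rangle^2=\tfrac2\beta\|U\|_2^2,\qquad U\in H_n.
\end{equation}

{\bf A.} The first tool says that vectors on which $X$ is of order $n^{-2}$ look like typical points of the sphere.

\begin{theorem}\label{tA}
Assume $m=o(n^2)$, and let $X$ be uniform in $S_E$. Let $f_n\geq0$ be $1$-Lipschitz functions on the unit sphere of $\mathbb F^n$ whose spherical means tend to $0$. Then
$$\sup_{|u|=1}\frac{f_n(u)}{d\;u^*Xu}\longrightarrow0\quad\hbox{in probability}.$$
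\end{theorem}

{\bf B.} The second tool recognizes the Bessel process. Let $e$ be the first basis vector of $\mathbb F^k$. For $t\geq0$ and $M\in H_k$ with $tM_{11}<1$, put
$$M^{(t)}=M+\frac{t\,Mee^*M}{1-tM_{11}}.$$
This is the flow of the equation $\dot M=Mee^*M$. For $M>0$, the condition $tM_{11}<1$ means $M^{-1}-tee^*>0$, and then $M^{(t)}=(M^{-1}-tee^*)^{-1}$. Given $\psi\in C_c^\infty(H_k)$, define
$$\psi_t(M)=\psi(M^{(t)})\,{\bf 1}_{tM_{11}<1}.$$
Since $M^{(t)}_{11}=M_{11}/(1-tM_{11})$, this function is smooth in $(t,M)$. Since $M^{(t)}\geq M$, its restriction to $\{M\geq0\}$ is supported in a compact set independent of $t$.

\begin{theorem}\label{tB}
Let $W_n\in H_n$ be random positive definite matrices such that $\tr W_n$ is tight. Let $G$ be an $n\times k$ matrix, independent of $W_n$, with independent standard Gaussian columns. Assume that for every $k\geq4$, every limit point $\nu$ of the laws of $G^*W_nG$ satisfies
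\begin{equation}\label{mem}
\int\psi_t\,d\nu=e^{-t}\int\psi\,d\nu\qquad(t>0,\ \psi\in C_c^\infty(H_k)).
\end{equation}
Then $(\lambda_1(W_n^{-1}),\dots,\lambda_l(W_n^{-1}))$ converges in law to $(\xi_1,\dots,\xi_l)$ for each $l$.
\end{theorem}

\noindent{\bf Proof of theorem \ref{tA}.} Fix $\theta\in(0,1)$. Let $\varphi(X)$ be the minimum of $u^*Xu$ over the unit vectors with $f_n(u)\geq\theta$, and put $\varphi=\infty$ if there are none. The function $\varphi$ is concave, homogeneous and increasing for the matrix order.

{\it Step 1: no equations.} Let $X$ be uniform in $K$, and let $U$ be the span of its $r=\lceil\delta n\rceil$ lowest eigenvectors. We use Milman's net argument \cite{MS}. The space $U$ is a uniformly rotated copy of $\mathbb F^r$. Its unit sphere therefore has a $\theta/4$-net of at most $(9/\theta)^{\beta r}$ points, each uniform on the sphere of $\mathbb F^n$. By concentration on the sphere, each of them satisfies $f_n>\theta/4$ with probability at most $2e^{-c\theta^2n}$ for large $n$. For $\delta=\delta(\theta)$ small, we get $f_n\leq\theta/2$ on the unit sphere of $U$, with probability tending to $1$.

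On this event, a unit vector with $f_n(u)\geq\theta$ is at distance at least $\theta/4$ from $U$, so $u^*Xu\geq\lambda_{r+1}(X)\theta^2/16$. As $\mu_{\rm MP}$ has no atom at $0$, there is $t_0=t_0(\theta)>0$ such that the convex body
$$K_1=\{X\in K_0:\ \varphi(X)\geq2t_0\}$$
satisfies $\vol K_1/\vol K\to1$. Since $K_0$ has centroid $I$ and is bounded in operator norm, the centroid $b$ of $K_1$ satisfies $\tau_n:=\|b-I\|\to0$.

{\it Step 2: passing to the section.} Apply (\ref{sp}) to $K_1$ and (\ref{rs}) to $K$. For large $n$ this gives
$$\vol\big(K_1\cap(b+E)\big)\geq\frac12\binom Nm^{-1}\vol S_E.$$
For $X\in K_1\cap(b+E)$, the matrix $X'=I+(X-b)/(1+\tau_n)$ lies in $I+E$ and satisfies $X'\geq X/(1+\tau_n)$. Hence $X'\in S_E$ and $\varphi(X')\geq t_0$. Under the uniform law on $S_E$ we obtain
$$\Prob(\varphi\geq t_0)\geq\frac12\binom Nm^{-1}(1+\tau_n)^{-d}=e^{-o(d)}.$$

{\it Step 3: passing to the scale $1/d$.} For $0<s<1$, concavity gives
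$$(1-s)S_E+s\{X\in S_E:\varphi\geq t_0\}\subset\{X\in S_E:\varphi\geq st_0\}.$$
By the Brunn--Minkowski inequality, $\Prob(\varphi\geq st_0)\geq\Prob(\varphi\geq t_0)^s$. Taking $s=R/(t_0d)$, we find that $\Prob(\varphi\geq R/d)\to1$ for every fixed $R$.

For large $n$ we have $f_n\leq3$. With probability tending to $1$, the supremum in the theorem is therefore at most $\max\{3/R,\ \theta/(d\lambda_1(X))\}$. Since $d\lambda_1(X)$ converges in law to an exponential variable, we conclude by letting $R\to\infty$ and $\theta\to0$.\qed

\noindent{\bf Proof of theorem \ref{tB}.} Put $M_n=G^*W_nG$. Since $\E_G\tr M_n=k\tr W_n$, the sequence $M_n$ is tight. Let $M$ have a limit law $\nu$. This law is invariant under orthogonal or unitary conjugation, so (\ref{mem}) holds with any unit vector $v$ in place of $e$. Letting $\psi$ increase to $1$, we get
$$\Prob(v^*Mv<1/t)=e^{-t}.$$
If $M$ is singular and $\|M\|<R$, then $v^*Mv<Rr^2$ for some point $v$ of a fixed $r$-net of the unit sphere. This has probability at most $(3/r)^{\beta k}e^{-1/(Rr^2)}$, which tends to $0$ with $r$. Thus $M$ is almost surely invertible.

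For $Z=M^{-1}$, equation (\ref{mem}) now reads
$$\Prob(Z\in\mathcal B+tvv^*)=e^{-t}\,\Prob(Z\in\mathcal B)$$
for all Borel sets $\mathcal B$ of positive definite matrices. So the measure $e^{\tr Z}\Prob(dZ)$ has zero derivative on the open cone in each direction $vv^*$. These directions span $H_k$, hence this measure is a multiple of Lebesgue measure. We have shown that $M_n\to Z_k^{-1}$ in law.

The nonzero eigenvalues of $M_n/k$ are those of $W_n^{1/2}(GG^*/k)W_n^{1/2}$, and
$$\E_G\big\|W_n^{1/2}(GG^*/k)W_n^{1/2}-W_n\big\|_2^2\leq\frac1k\E_g(g^*W_ng)^2\leq\frac3k(\tr W_n)^2.$$
By Weyl's inequality, the $l$ largest eigenvalues of $M_n/k$ approximate those of $W_n$ in probability as $k\to\infty$, uniformly in $n$. Let $n\to\infty$ and then $k\to\infty$, and use proposition \ref{pW}(1).\qed

\section{Eigenvalues under linear constraints}

For each $n$, let $E_n\subset H_n^0$ be a subspace of dimension $d_n\geq1$, and let $X_n$ be uniform in $S_{E_n}$. We study the convergence in law
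\begin{equation}\label{B}
d_n\big(\lambda_1(X_n),\dots,\lambda_l(X_n)\big)\longrightarrow(\xi_1,\dots,\xi_l)\qquad\hbox{for every fixed }l.
\end{equation}

\begin{theorem}\label{t1}
Assume that $d_n/N\to1$. Then the following hold for every choice of the subspaces $E_n$.
\begin{description}
\item[(1)] For each $\e>0$ there is $c>0$ such that $\Prob(\dist(\mu_{X_n},\mu_{\rm MP})\geq\e)\leq e^{-cn^2}$ for large $n$.
\item[(2)] The convergence (\ref{B}) holds.
\item[(3)] Let $\Sigma_n>0$ and $s_n=\frac1n\tr\Sigma_n^{-1}$, and suppose that $\|\Sigma_n^{-1}\|=O(s_n)$. Then (\ref{B}) also holds with $s_n\Sigma_n^{1/2}X_n\Sigma_n^{1/2}$ in place of $X_n$.
\end{description}
Conversely, if $d_n/N$ does not tend to $1$, there are subspaces $E_n$ of dimension $d_n$ with $\limsup_n\Prob(\lambda_1(X_n)=\lambda_2(X_n))>0$. For them (\ref{B}) fails, whatever factor replaces $d_n$.
\end{theorem}

Part (3) describes the eigenvalues before normalization, for a spectrahedron with analytic center $\Sigma_n$. In lower dimension some assumption on the equations is necessary. The following one is a form of the restricted isometry property of low rank matrix recovery \cite{CP}.

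\begin{theorem}\label{t2}
Assume that $E_n$ is spanned by finitely many traceless matrices $A_a$ such that
$$\eta_n:=\sup_{|u|=|v|=1}\Big|\sum_a(u^*A_au)(v^*A_av)-|u^*v|^2\Big|\longrightarrow0.$$
Then (\ref{B}) holds. In particular, if $d_n/n\to\infty$ and $E_n$ is a uniformly random subspace of $H_n^0$ of dimension $d_n$, then (\ref{B}) holds for almost every sequence $(E_n)$.
\end{theorem}

\subsection{Proof of theorem \ref{t1}}

We begin with (2), which is the main point. For fixed $n$, the law of $X$ depends continuously on $E$, because $I$ is interior to $K$. After an arbitrarily small change of each $E_n$, we may therefore assume that $F$ is as in lemma \ref{lS}. Thus $F$ contains no nonzero matrix of rank at most $n/2$. Moreover there is a matrix $0<C\leq I$ such that an orthonormal basis $(B_b)$ of $F'=C^{1/2}FC^{1/2}$ satisfies
\begin{equation}\label{bal}
\sum_bB_b^2\leq\sqrt m\,I,\qquad\tr(I-C)=\sqrt m.
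\end{equation}

The orthogonal complement of $F'$ in $H_n$ is $L'=C^{-1/2}LC^{-1/2}$. Put
$$Y=C^{-1/2}Y_0C^{-1/2},\qquad\ell(Y)=\tfrac1n\tr(CY),\qquad J=C^{-1}.$$
By (\ref{cone}), $Y$ has a density proportional to $e^{-\ell(Y)}{\bf 1}_{Y>0}$ on $L'$. Note that $J\in L'$ and $\ell(J)=1$. Write
$$W=Y^{-1}=\sum_iw_iu_iu_i^*,\qquad w_1\geq w_2\geq\cdots,\qquad p=\tr W.$$

Let $(A_a)$ be an orthonormal basis of $L'$. Then $\sum_a\ell(A_a)^2\leq1/n$. Define
$$\cL(U)=\sum_aA_aUA_a,\qquad\cF(U)=\sum_bB_bUB_b.$$
The two bases together form an orthonormal basis of $H_n$, so
\begin{equation}\label{comp}
\cL(U)+\cF(U)=\tfrac\beta2(\tr U)I+(1-\tfrac\beta2)U,\qquad U\in H_n.
\end{equation}
They are also orthonormal families among all complex matrices. By Bessel's inequality, $\sum_a|v^*A_au|^2\leq|u|^2|v|^2$, and likewise for $(B_b)$. Hence
\begin{equation}\label{op}
\|\cL(U)\|\leq\tr U,\qquad\|\cF(U)\|\leq\tr U\qquad\hbox{for }U\geq0.
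\end{equation}

\begin{proposition}\label{pM}\
\begin{description}
\item[(1)] There are random variables $\e_n\to0$ in probability such that
$$v^*(J-I)v+\|\cF(vv^*)\|\leq\e_n\,v^*Yv\qquad\hbox{for all }v\in\mathbb F^n.$$
\item[(2)] The sequence $p=\tr W$ is tight.
\item[(3)] $\tr(W\cF(W))\to0$ in probability.
\end{description}
\end{proposition}

\noindent{\bf Proof.} {\bf Step 1.} The function
$$s(u)=\|\cF(uu^*)\|^{1/2}=\sup_{|v|=1}\Big(\sum_b|v^*B_bu|^2\Big)^{1/2}$$
is a seminorm, with $s(u)\leq|u|$. As a linear map on complex matrices, $\cF$ has squared Hilbert--Schmidt norm $\sum_{b,b'}(\tr B_bB_{b'})^2=m$. By (\ref{var}), $\E\|\cF(\Delta)\|_2^2\leq2m$. With (\ref{bal}) this gives
$$\E s(g)^2\leq\|\cF(I)\|+\E\|\cF(\Delta)\|\leq3\sqrt m.$$
So the spherical mean of $s^2$ is at most $3\sqrt m/n\to0$.

Consider the seminorm
$$f(u)=\big(u^*(I-C)u+s(C^{1/2}u)^2\big)^{1/2}.$$
It satisfies $f(u)\leq|u|$ and $f(u)\leq s(u)+2|(I-C)^{1/2}u|$. By (\ref{bal}) its spherical mean tends to $0$. Theorem \ref{tA} gives $f(u)^2\leq f(u)\leq\e_nu^*Y_0u$ on the unit sphere, with $\e_n\to0$ in probability. By homogeneity $f(u)^2\leq\e_nu^*Y_0u$ for all $u$. Taking $u=C^{-1/2}v$ proves (1).

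We record some consequences of (1):
\begin{equation}\label{cons}
\|W^{1/2}(J-I)W^{1/2}\|\leq\e_n,\qquad\|\cF(u_iu_i^*)\|\leq\frac{\e_n}{w_i},\qquad\|\cF(W^2)\|\leq\e_np.
\end{equation}
The matrix $W^{1/2}JW^{1/2}$ has the same spectrum as $J^{1/2}WJ^{1/2}=Y_0^{-1}$. Therefore
\begin{equation}\label{close}
\big|w_i-\lambda_i(Y_0)^{-1}\big|\leq\e_n\qquad\hbox{for all }i.
\end{equation}
In particular $1/w_1$ converges in law to an exponential variable.

{\bf Step 2.} The space $F'$ is congruent to $F$, so it contains no matrix of rank $2$, and lemma \ref{lT} applies. It gives
$$\E\Big[\frac1{1+w_1}\sum_{j\geq2}w_j\sum_a|u_1^*A_au_j|^2\Big]\leq1.$$
By (\ref{comp}) and (\ref{cons}), for all $j\geq2$ simultaneously,
$$\sum_a|u_1^*A_au_j|^2=\frac\beta2-u_j^*\cF(u_1u_1^*)u_j\geq\frac12-\frac{\e_n}{w_1}.$$
Both $w_1$ and $1/w_1$ are tight, so Markov's inequality proves (2).

{\bf Step 3.} We know that $\cF(W^2)$ is small, and we must lower the power of $W$ by one. Put $P=\cF(W)$ and $\delta=\|\cF(W^2)\|$. Let $\chi\geq0$ be smooth with compact support in $[0,\infty)$, and let $\partial_a$ be the derivative in the direction $A_a$. The function $\chi(p)$ vanishes near the boundary of the cone, so integration by parts gives
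\begin{equation}\label{ibp}
\sum_a\E\,\partial_a\big[\chi(p)\tr(A_aPW^2)\big]=\sum_a\ell(A_a)\,\E\big[\chi(p)\tr(A_aPW^2)\big].
\end{equation}

In the rest of this step $p$ is in the support of $\chi$, and the implied constants depend only on $\chi$. There $\delta\leq\min(p^2,\e_np)$ is bounded and tends to $0$ in probability. So every term that is $O(\sqrt\delta)$ contributes $o(1)$ to (\ref{ibp}). By (\ref{op}),
\begin{equation}\label{small}
\tr(PW^2)=\tr(W\cF(W^2))\leq p\delta,\qquad\|PW\|_2^2\leq\|P\|\tr(PW^2)\leq p^2\delta.
\end{equation}
Hence $\sum_a|\tr(A_aPW^2)|^2\leq\|PW^2\|_2^2=O(\delta)$. Also $\sum_a(\partial_ap)^2\leq\|W^2\|_2^2=O(1)$. By Cauchy--Schwarz, the right side of (\ref{ibp}) and the terms containing $\chi'$ tend to $0$.

Since $\partial_aW=-WA_aW$, we have
\begin{equation}\label{three}
-\sum_a\partial_a\tr(A_aPW^2)=\tr\big(PW\cL(W^2)\big)+\tr\big(PW^2\cL(W)\big)+\Xi,
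\end{equation}
where $\Xi=\sum_{a,b}\tr(A_aB_bWA_aWB_bW^2)$. By (\ref{comp}), the first term equals
$$\tfrac\beta2\tr(W^2)\tr(PW)+(1-\tfrac\beta2)\tr(PW^3)-\tr\big(PW\cF(W^2)\big),$$
and the last two traces are at most $p^2\delta$ in absolute value. The second term of (\ref{three}) is bounded by $\|PW\|_2\|W\|_2\|\cL(W)\|=O(\sqrt\delta)$.

To bound $\Xi$, put
$$A^{ij}=\sum_a(u_i^*A_au_j)A_a,\qquad B^{jh}=\sum_b(u_j^*B_bu_h)B_b.$$
Expanding the three powers of $W$ gives
$$\Xi=\sum_{i,j,h}w_iw_jw_h^2\;u_h^*A^{ij}B^{jh}u_i.$$
We have $\|A^{ij}\|_2\leq1$ and $\sum_{j,h}w_jw_h^2\|B^{jh}\|_2^2=\tr(PW^2)$. By Cauchy--Schwarz and (\ref{small}),
$$|\Xi|\leq p\,\big(p\,\tr W^2\big)^{1/2}\big(\tr PW^2\big)^{1/2}=O(\sqrt\delta).$$

What remains of (\ref{ibp}) is
$$\E\big[\chi(p)\,\tr(W^2)\,\tr(W\cF(W))\big]\longrightarrow0.$$
The integrand is nonnegative, $p$ is tight, and $\tr W^2\geq w_1^2$ is bounded below in probability. As $\chi$ is arbitrary, (3) follows.\qed

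\noindent{\bf Proof of (2).} We verify the hypothesis of theorem \ref{tB} for $W$. Let $g=Ge$ be the first column of $G$, and let $\Delta=gg^*-I$. We would like to translate $Y$ by $gg^*$, which does not belong to $L'$. We use instead
$$V=J+\Pi_{L'}\Delta=gg^*+(J-I)-\Pi_{F'}\Delta\ \in L'.$$
By (\ref{var}),
$$\E_g\big\|W^{1/2}(\Pi_{F'}\Delta)W^{1/2}\big\|_2^2=\tfrac2\beta\tr(W\cF(W)),\qquad\E(\ell(V)-1)^2\leq\tfrac2n.$$
Put $\hat G=W^{1/2}G$, $\hat g=\hat Ge$ and $M=\hat G^*\hat G$. Proposition \ref{pM}(3) and (\ref{cons}) show that, in probability,
\begin{equation}\label{rank1}
\big\|W^{1/2}VW^{1/2}-\hat g\hat g^*\big\|\to0,\qquad\ell(V)\to1.
\end{equation}

Fix $t>0$. For fixed $G$, translation by $tV$ preserves Lebesgue measure on $L'$. Hence
\begin{equation}\label{trans}
\E_Y\big[\psi\big(G^*(Y-tV)^{-1}G\big){\bf 1}_{Y-tV>0}\big]=e^{-t\ell(V)}\,\E_Y\big[\psi(M){\bf 1}_{Y+tV>0}\big].
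\end{equation}
Multiply by ${\bf 1}_{\ell(V)\geq0}$, so that both integrands are bounded, and integrate in $G$. Take a subsequence along which $M$ converges in law to $\nu$. By (\ref{rank1}), $Y+tV>0$ with probability tending to $1$, and the right side tends to $e^{-t}\int\psi\,d\nu$.

Suppose that $\nu(tM_{11}=1)=0$. The matrix $I-t\hat g\hat g^*$ has eigenvalues $1$ and $1-tM_{11}$, so the norm of its inverse is tight. By (\ref{rank1}), the events $\{Y-tV>0\}$ and $\{tM_{11}<1\}$ coincide up to probability $o(1)$. On these events,
$$G^*(Y-tV)^{-1}G=\hat G^*(I-t\hat g\hat g^*)^{-1}\hat G+o(1)=M^{(t)}+o(1)$$
in probability. The left side therefore tends to $\int\psi_t\,d\nu$. This proves (\ref{mem}) for all but countably many $t$, and then for all $t$ by continuity. Theorem \ref{tB} and (\ref{close}) give (\ref{B}).\qed

\noindent{\bf Proof of (3).} The matrix $U=\Sigma^{-1}/s_n-I$ is traceless and bounded in norm. So the function $|u^*Uu|$ has a bounded Lipschitz constant and spherical mean $O(n^{-1/2})$. By theorem \ref{tA},
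$$\|(dX)^{-1/2}U(dX)^{-1/2}\|\to0\quad\hbox{in probability}.$$
The inverse of $d\,s_n\Sigma^{1/2}X\Sigma^{1/2}$ has the same spectrum as $(dX)^{-1/2}(I+U)(dX)^{-1/2}$. The claim follows from (2) and Weyl's inequality.\qed

\noindent{\bf Proof of (1).} Let $S'=\{X\in S_E:\dist(\mu_X,\mu_{\rm MP})\geq\e\}$ and $\mathcal B=\{B\in H_n^0:\|B\|\leq1\}$. For $0<s<\min(1,\e/4)$, the set $S''=(1-s)S'+s(I+\mathcal B)$ is contained in $K$. Each of its points is within $2sn$ of $S'$ in trace norm. By Lidskii's inequality, its empirical measure is at distance at least $\e/2$ from $\mu_{\rm MP}$. Fubini's theorem and proposition \ref{pW}(2) give
$$(1-s)^ds^m\,\vol S'\,\vol(\Pi_F\mathcal B)\leq\vol S''\leq e^{-cn^2}\vol K,$$
where $c>0$ depends only on $\e$. Since $K_0\subset I+4\mathcal B$ has centroid $I$, (\ref{sp}) gives, for large $n$,
$$\vol K\leq2\vol K_0\leq2\cdot4^m\vol S_E\,\vol(\Pi_F\mathcal B).$$
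Hence $\Prob(X\in S')\leq2(1-s)^{-d}(4/s)^me^{-cn^2}$. Choose $s$ small and use $m=o(n^2)$.\qed

\noindent{\bf Proof of the converse.} Along a subsequence we have $d\leq(1-\e)N$ for some $\e>0$. Let $r=\lfloor\e n/4\rfloor$. For large $n$, the space $H_{n-r}$ has a subspace $L_1$ of dimension $d$ containing the identity. Take
$$L=\{Y_1\oplus tI_r:\ Y_1\in L_1,\ t\in\mathbb R\},\qquad E=L\cap H_n^0,$$
so that $\dim E=d$. Under (\ref{cone}), the variables $t$ and $\lambda_1(Y_1)$ are independent and exponential, with rates $r/n$ and $1-r/n$. With probability $r/n$ we have $t<\lambda_1(Y_1)$, and then the smallest eigenvalue is multiple. Since $\xi_1<\xi_2$ almost surely, no rescaling can give (\ref{B}).\qed

\subsection{Proof of theorem \ref{t2}}

Here we work with $Y=Y_0$ and $\ell(Y)=\frac1n\tr Y$, and we keep the notation $W,w_i,u_i,p$. Put $T(U)=\sum_a\langle A_a,U\rangle A_a$ and $D=T-{\rm Id}$. By spectral decomposition, the hypothesis gives
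\begin{equation}\label{rip}
|\langle U,DU'\rangle|\leq\eta_n\|U\|_1\|U'\|_1,\qquad U,U'\in H_n.
\end{equation}

{\bf Step 1: tightness.} For orthonormal $u,v$, take $U=U'=\frac12(uv^*+vu^*)$ in (\ref{rip}). We get $\sum_a|u^*A_av|^2\geq\frac12-\eta_n$. For large $n$, (\ref{rip}) also shows that no nonzero matrix of rank at most $2$ is orthogonal to $E$. For fixed $u$, the projection on $E$ is thus injective on the linear space $\{uv^*+vu^*:v\perp u\}$, and $d\geq n-1\to\infty$. Since $\ell(A_a)=0$ and $1/w_1$ is exponential, lemma \ref{lT} shows that $p$ is tight.

{\bf Step 2: integration by parts.} Fix $k\geq4$ and $\psi\in C_c^\infty(H_k)$. Implied constants depend only on $k$ and $\psi$. Let $M=G^*WG$, $g=Ge$ and $\Delta=gg^*-I$. For fixed $R>0$,
$$\Prob_g(g^*Wg\leq R)\leq e^R\prod_i(1+2w_i/\beta)^{-\beta/2}\leq e^R(1+p)^{-1/2}.$$
Applying this to the $k$ columns of $G$, we get
\begin{equation}\label{ball}
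\Prob_G(M\in{\rm supp}\,\psi)=O\big((1+p)^{-2}\big).
\end{equation}

The gradient of $\psi(M)$ with respect to $Y$ is $-\Gamma$, where $\Gamma=WG\,\nabla\psi(M)\,G^*W$. On the support of $\psi$ we have $\|WG\|_2^2\leq w_1\tr M=O(p)$. Put
$$V=I+T\Delta=gg^*+D\Delta.$$
Then $V\in L$ and $\ell(V)=1$. By (\ref{ball}) and Cauchy--Schwarz, for fixed $n$ the vector field $Y\mapsto\E_G[\psi(M)V]$ is bounded, has a bounded derivative, and vanishes at the boundary of the cone. Integration by parts gives $-\E\langle\Gamma,V\rangle=\E\psi(M)$, that is,
\begin{equation}\label{stein}
\E\big[\langle\nabla\psi(M),Mee^*M\rangle+\psi(M)\big]=-\E\langle\Gamma,D\Delta\rangle.
\end{equation}

{\bf Step 3: the error term.} Condition on $Y$. Let $(v_\alpha)$ be the family $(u_j)$ if $\beta=1$, and the family $(u_j,iu_j)$ if $\beta=2$. Let $w_\alpha$ be the corresponding eigenvalues of $W$. Write $g=\beta^{-1/2}\sum_\alpha x_\alpha v_\alpha$, with independent real standard Gaussian $x_\alpha$. Then
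$$\Delta=\frac1\beta\sum_{\alpha,\alpha'}(x_\alpha x_{\alpha'}-\delta_{\alpha\alpha'})\,\frac{v_\alpha v_{\alpha'}^*+v_{\alpha'}v_\alpha^*}2.$$
Two Gaussian integrations by parts and (\ref{rip}) give
$$|\E_G\langle\Gamma,D\Delta\rangle|\leq\eta_n\,\E_G\sum_{\alpha,\alpha'}\|\partial_\alpha\partial_{\alpha'}\Gamma\|_1,\qquad\partial_\alpha=\partial/\partial x_\alpha.$$
Direct differentiation yields
$$\|\partial_\alpha(WG)\|_2\leq w_\alpha,\quad\|\partial_\alpha M\|\leq2w_\alpha|G^*v_\alpha|,\quad\|\partial_\alpha\partial_{\alpha'}M\|\leq2w_\alpha\delta_{\alpha\alpha'}.$$
We have $\sum w_\alpha=\beta p$ and $\sum w_\alpha|G^*v_\alpha|^2=\beta\tr M$. On the support of $\psi$, the sums of these three quantities are therefore $O(p)$, $O(\sqrt p)$ and $O(p)$. As $\|WG\|_2=O(\sqrt p)$, Leibniz's rule gives
$$\sum_{\alpha,\alpha'}\|\partial_\alpha\partial_{\alpha'}\Gamma\|_1=O(p^2)\,{\bf 1}_{M\in{\rm supp}\,\psi}.$$
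By (\ref{ball}), the right side of (\ref{stein}) is $O(\eta_n)$.

Every limit law $\nu$ of $M$ thus satisfies $\int(\langle\nabla\psi,Mee^*M\rangle+\psi)\,d\nu=0$. Since $\nu$ is carried by $\{M\geq0\}$, we may apply this to $\psi_t$. We get $\frac d{dt}\int\psi_t\,d\nu=-\int\psi_t\,d\nu$, which gives (\ref{mem}). Theorem \ref{tB} proves (\ref{B}).

{\bf Step 4: random subspaces.} Let $\sqrt d\,A_1,\dots,\sqrt d\,A_d$ be independent standard Gaussian vectors of the Euclidean space $H_n^0$. Their span is uniformly distributed. For fixed unit vectors $u,v$, the sum $\sum_a(u^*A_au)(v^*A_av)$ has mean $|u^*v|^2-1/n$. By Bernstein's inequality, it deviates from its mean by more than $\e\in(0,1)$ with probability at most $2e^{-c\e^2d}$.

The expression defining $\eta_n$ is a Hermitian form in each of $u$ and $v$. Its supremum is therefore at most $4$ times its maximum over pairs from a $\frac14$-net, which we choose with at most $9^{2n}$ points. Hence
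$$\Prob(\eta_n>4\e+4/n)\leq2\cdot9^{4n}e^{-c\e^2d}.$$
If $d/n\to\infty$ this is summable, so $\eta_n\to0$ almost surely.\qed

\begin{remark}
We do not claim that the condition $d_n/n\to\infty$ is necessary for random subspaces. Theorem \ref{t2} also makes no assertion about the global density.
\end{remark}

\section{Examples}

{\it Example 1. Prescribed entries.} Let $\mathcal G_n$ be any graph on $n$ vertices with $o(n^2)$ edges. Let $X$ be uniform among the real correlation matrices that vanish on the edges of $\mathcal G_n$. This spectrahedron is centered, and $d\sim n^2/2$. By theorem \ref{t1}, $\mu_X\to\mu_{\rm MP}$, and the points $\frac{n^2}2\lambda_i(X)$ converge to the Bessel process with $\beta=1$. No condition on the degrees or the cycles of the graph is needed.

More generally, prescribe the diagonal and the entries on $\mathcal G_n$ in any way that admits a positive definite completion. The same conclusions hold for the eigenvalues of $\Sigma^{-1}X$, where $X$ is a uniform completion and $\Sigma$ is the completion of largest determinant.

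\medskip
{\it Example 2. Unital quantum channels.} Let $n=q^2$. Up to a constant factor, the Choi matrices of unital channels on $\mathbb C^q$ are the matrices $X\geq0$ whose two partial traces equal $qI$. Here $d=(q^2-1)^2$ and $N=q^4-1$. For a uniform unital channel, the points $q^4\lambda_i(X)$ therefore converge to the Bessel process with $\beta=2$.

\medskip
{\it Example 3. Prescribed marginals.} Let $n=2^r$ and fix $\alpha<3/4$. Let $\rho$ be uniform among the states of $r$ qubits whose marginals on all sets of at most $\alpha r$ qubits are maximally mixed. Then $n\rho$ is uniform in $S_E$, where $E$ is spanned by the Pauli strings of weight greater than $\alpha r$. The weight of a random string is binomial with parameters $r$ and $3/4$, so $d/N\to1$. Hence the points $n^3\lambda_i(\rho)$ converge to the Bessel process with $\beta=2$.

\section*{Appendix}

\begin{lemma}\label{lS}
Let $n\geq8$ and $m\leq n^2/64$. A dense set of $m$-dimensional subspaces $F\subset H_n^0$ contain no nonzero matrix of rank at most $n/2$. For each such $F$ there is a matrix $0<C\leq I$ for which an orthonormal basis $(B_b)$ of $C^{1/2}FC^{1/2}$ satisfies
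$$\sum_bB_b^2=\sqrt m\,(I-C),\qquad\tr(I-C)=\sqrt m.$$
\end{lemma}

\noindent{\bf Proof.} For $m=0$ take $C=I$. Assume $m\geq1$. The matrices of rank $r$ have codimension $\dim H_{n-r}\geq(n-r)^2/2$ in $H_n$. So the traceless matrices of rank at most $n/2$ form a semialgebraic cone of dimension at most $N+1-n^2/8\leq N-m$. A generic subspace $F$ meets this cone only at $0$.

Fix such an $F$, and let $q=\lfloor n/4\rfloor$. If $\Pi$ is an orthogonal projection of corank $q$ and $\Pi U\Pi=0$, then $U$ has rank at most $2q$. By compactness there is $\theta>0$ such that $\|\Pi U\Pi\|_2\geq\theta\|U\|_2$ for all such $\Pi$ and all $U\in F$.

Let $(U_b)$ be an orthonormal basis of $F$, and define for $C>0$
$$\Theta(C)=\log\det\big(\tr U_bCU_{b'}C\big)_{b,b'}+2\sqrt m\,(\tr C-\log\det C).$$
Let $c_1\leq\dots\leq c_n$ be the eigenvalues of $C$. Projecting on its $n-q$ top eigenvectors gives $\tr UCUC\geq\theta^2c_{q+1}^2\|U\|_2^2$ on $F$. Moreover
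$$-\log c_{q+1}\leq\frac1{q+1}\sum_{i=1}^n(c_i-\log c_i),\qquad\frac{2m}{q+1}\leq\frac{8m}n\leq\sqrt m.$$
Therefore $\Theta(C)\geq2m\log\theta+\sqrt m\sum_i(c_i-\log c_i)$, and $\Theta$ attains its minimum at some $C>0$.

Replacing $(U_b)$ by another basis of $F$ adds a constant to $\Theta$. Choose this basis so that the matrices $B_b=C^{1/2}U_bC^{1/2}$ are orthonormal. For $U\in H_n$, differentiate $\Theta(C^{1/2}(I+tU)C^{1/2})$ at $t=0$. This gives
$$2\sum_b\tr(B_b^2U)+2\sqrt m\,\tr\big((C-I)U\big)=0,$$
which is the first identity. It implies $C\leq I$, and taking traces gives the second.\qed

\begin{lemma}\label{lT}
Let $L\subset H_n$ be a subspace containing a positive definite matrix, and suppose that $L^\perp$ contains no matrix of rank $2$. Let $\ell=\frac1n\langle C,\cdot\rangle$ with $C>0$, and let $Y$ have a density proportional to $e^{-\ell(Y)}{\bf 1}_{Y>0}$ on $L$. Then $Y$ almost surely has simple eigenvalues $y_1<\dots<y_n$, with unit eigenvectors $u_j$. For any finite family $A_a\in L$, with $\Lambda=\sup_{|u|=1}\sum_a(u^*A_au)^2$,
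$$2\,\E\Big[\frac{y_1}{1+y_1}\sum_{j\geq2}\frac1{y_j}\sum_a|u_1^*A_au_j|^2\Big]\leq\Lambda+\Big(\Lambda\sum_a\ell(A_a)^2\Big)^{1/2}.$$
\end{lemma}

\noindent{\bf Proof.} Take a matrix of $L$ with the largest possible number of distinct eigenvalues. Suppose that two orthonormal eigenvectors $u,v$ share an eigenvalue. Since $uu^*-vv^*\notin L^\perp$, some $A\in L$ has $u^*Au\neq v^*Av$. A small perturbation in the direction $A$ splits this eigenvalue, a contradiction. So the discriminant is a nonzero polynomial on $L$, which proves the first claim.

Fix $A\in L$, $A\neq0$. Almost every line of $L$ parallel to $A$ contains only finitely many zeros of the discriminant. On such a line $y_1$ is concave and Lipschitz. Away from these zeros, $y_1'=u_1^*Au_1$ and
$$-y_1''=2\sum_{j\geq2}\frac{|u_1^*Au_j|^2}{y_j-y_1}.$$
On the interval where $Y>0$, the positive measure $-y_1''$ therefore dominates the density $2\sum_{j\geq2}|u_1^*Au_j|^2/y_j$.

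Integrate this measure against $\frac{y_1}{1+y_1}e^{-\ell}$. This function vanishes at a finite end of the interval, and it decays exponentially at an infinite end because $C>0$. Integrating by parts, and then over all lines, we obtain
$$2\,\E\Big[\frac{y_1}{1+y_1}\sum_{j\geq2}\frac{|u_1^*Au_j|^2}{y_j}\Big]\leq\E\Big[\frac{(u_1^*Au_1)^2}{(1+y_1)^2}-\frac{y_1}{1+y_1}\,\ell(A)\,u_1^*Au_1\Big].$$
Sum over $A=A_a$ and use Cauchy--Schwarz.\qed

\end{document}
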